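# ON BREAKING THE SQUARE-ROOT BOTTLENECK WITH POLYNOMIALLY MANY EXPLICIT SENSING MATRICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study $L$ signals, each made of $P$ blocks of length $D$, whose non-zero blocks lie in a common unknown set of size $K$. Each signal is observed through its own sensing matrix, with bounded noise. Guarantees based on incoherence need on the order of $K^2D$ measurements per signal. We show that $(2+\alpha)KD$ suffice, for any fixed $\alpha>0$, once $L$ exceeds a polynomial in $K$ times $\log P$. The matrices are explicit and the decoder runs in polynomial time. For every choice of signals and noise, all but a prescribed fraction $\delta$ of the $L$ signals are recovered with error at most a constant times the noise level. The constant depends only on $\alpha$ and $\delta$. The factor 2 is optimal. When $P/K$ is large, neither the exceptional fraction nor the use of different matrices can be avoided. If every active block of every signal exceeds four times the noise level, the same guarantee holds with $(1+\alpha)KD+3D$ measurements, and the sparsity pattern is found exactly.

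**Index Terms:** Block sparse signal, generalized multiple measurement vectors, deterministic sensing matrices, square-root bottleneck, derandomization

## 1. INTRODUCTION AND SYSTEM MODEL

Random matrices allow stable recovery of all $K$-sparse vectors of length $P$ from about $K\log(P/K)$ measurements. Explicit matrices certified by incoherence need about $K^2$. This is called the square-root bottleneck. We ask whether it persists when many signals share a support and each has its own matrix.

Let $x^{(1)},\dots,x^{(L)}$ consist of blocks $x_i^{(j)}\in\mathbb R^D$, $i\in[P]$. We call them *jointly $K$-block sparse* if they all vanish outside one set $\mathcal S$ with $|\mathcal S|\le K$. The observations are

$$y^{(j)}=A^{(j)}x^{(j)}+v^{(j)},\qquad \|v^{(j)}\|\le\epsilon,\qquad j\in[L],\tag{1}$$

where $A^{(j)}\in\mathbb R^{M\times PD}$ has columns of norm at most 1. This is the generalized multiple measurement vector (GMMV) model. The MMV model is the case of equal matrices.

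**Definition.** A family of matrices with a decoder is *$(K,\delta,C)$-stable* if, for all jointly $K$-block sparse signals, all $\epsilon\ge0$ and all noise vectors in (1), the decoder, given the observations and $\epsilon$, returns estimates with

$$\|\hat x^{(j)}-x^{(j)}\|\le C\epsilon\quad\text{for all but at most }\delta L\text{ indices }j.$$

Nothing here is random. The signals may be identical, may have any dynamic range, and may be chosen after the matrices.

Joshi and Kannu [1] gave deterministic guarantees for both models. They observed that in the GMMV model the mutual subspace incoherence $\mu$ only has to be small on average. Their condition still forces $\mu<1/(2K-1)$ for some matrix. For $D$-dimensional subspaces and $PD\ge2M$, the Welch bound gives $\mu^2\ge D/(2M)$. Hence they need $M>(2K-1)^2D/2$, however large $L$ is.

Larger gains from different matrices are known for random signals [2, 3], and for approximate recovery of signals of equal norm with Gaussian matrices [4]. The worst-case conditions in [3] show no gain, and [5] describes adversarial signals that obstruct uniform guarantees. With Gaussian matrices, $2KD$ measurements are approached when $D$ is large and $M/(PD)$ is near 1 [6].

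Among explicit matrices, Vandermonde matrices need only $2K$ rows, but their noise amplification is unbounded. Bourgain et al. [7] lower the exponent 2 slightly in a restricted range. Expander matrices [8] give guarantees in the $\ell_1$ norm. Enumerating the random bits of subspace embeddings with nearly $K$ rows [9, 10] gives families that are mostly well conditioned on every support. These families have quasi-polynomial size and come with no decoder for an unknown support.

Our main result, Theorem 4, is an explicit $(K,\delta,C)$-stable family with a polynomial-time decoder and

$$M\le(2+\alpha)KD\qquad\text{for every }L\ge CK^c\log P.$$

Here $c$ is an absolute constant and $C=C(\alpha,\delta)$. Both are very large, so the result is theoretical. Section 2 proves the limits that apply to any family. Section 3 constructs a family with $O(KD)$ rows, and Section 4 reduces the constant to $2+\alpha$.

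*Notation.* We write $[n]=\{1,\dots,n\}$, and logarithms are to base 2. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. A scalar matrix $\Phi$ acts on block vectors as $\Phi\otimes I_D$. "Explicit" means computable deterministically in polynomial time, and the decoder's input is rational. For a map $f$ we put $(f_*x)_u=\sum_{f(i)=u}x_i$. Let

$$\Delta_k=\Big\{t\in[0,1]^N:\sum_it_i\le k\Big\},\qquad t(\mathcal U)=\sum_{i\in\mathcal U}t_i,\qquad \|h\|_t^2=\sum_i\frac{\|h_i\|^2}{t_i},$$

where $N$ is clear from context, $0/0=0$, and $a/0=\infty$ for $a>0$.

## 2. MMV RECOVERY

### 2.1. Recovery Limits

We prove the limits for general families, with MMV as a special case. The arguments are standard ones from compressive sensing.

**Lemma 1.** *Suppose a family is $(K,\delta,C)$-stable, and let $|\mathcal U|\le2K$. Then all but $2\delta L$ of its matrices satisfy $\|A^{(j)}h\|\ge\|h\|/(2C)$ for every $h$ supported on $\mathcal U$.*

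*Proof.* For each violating $j$, choose $h^{(j)}$ supported on $\mathcal U$ with $\|A^{(j)}h^{(j)}\|\le1$ and $\|h^{(j)}\|>2C$. Put $h^{(j)}=0$ otherwise. Splitting $\mathcal U$ in two gives $h^{(j)}=x^{(j)}-\bar x^{(j)}$, where both collections are jointly $K$-block sparse. Both are consistent with the observations $A^{(j)}x^{(j)}$ at $\epsilon=1$. For each violating $j$ the decoder fails on at least one of them. ∎

**Theorem 1.** *Let $2K\le P$, $\delta<1/2$ and $C\ge1$. A $(K,\delta,C)$-stable family containing $L'$ distinct matrices satisfies*

$$M\ge2KD\qquad\text{and}\qquad ML'\log(17C)\ge\frac K2\log\frac{\lfloor P/K\rfloor}{2}-1.\tag{2}$$

*Proof.* By Lemma 1, some matrix has $2KD$ independent columns. This gives the first bound.

For the second, take $K$ disjoint sets of $p=\lfloor P/K\rfloor$ blocks. In each set choose one block and set its first entry to $\pm K^{-1/2}$. This gives $(2p)^K$ vectors. Let $\bar A$ be the stack of the distinct matrices. The average of $\|\bar Ax\|^2$ over these vectors is at most $L'$, so at least half of them have $\|\bar Ax\|^2\le2L'$.

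At most $2^K(2p)^{K/2}$ vectors differ from a given one in at most $K/2$ sets. Greedy selection within that half therefore gives at least $\frac12(p/2)^{K/2}$ vectors at pairwise distance greater than 1.

Put $\epsilon=1/(2C)$ and tile $\mathbb R^{ML'}$ by cubes of side $\epsilon/\sqrt M$. The cubes that meet the ball of radius $\sqrt{2L'}$ lie in the ball of radius $2\sqrt{L'}$. Comparing volumes, there are at most $(2\sqrt{2\pi e}/\epsilon)^{ML'}\le(17C)^{ML'}$ of them.

If (2) fails, two selected vectors $x,\bar x$ have their images in one cube. Then $\|A^{(j)}(x-\bar x)\|\le\epsilon$ for all $j$, so $L$ copies of $x$ and $L$ copies of $\bar x$ admit the same observations. Some estimate must be within $1/2$ of both vectors, which is impossible. ∎

**Corollary 1.** *For fixed $C$, $\delta<1/2$ and large $P/K$, stable MMV recovery needs $M=\Omega(K\log(P/K))$ for every $L$.*

### 2.2. Remarks on Recovery

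Corollary 1 also applies to GMMV families with $\delta=0$. Indeed, setting all signals but one to zero shows that each matrix is then stable on its own. This is the obstruction described in [5]. A guarantee with $M$ independent of $P$ must therefore allow exceptional signals.

## 3. GMMV RECOVERY WITH A LINEAR NUMBER OF MEASUREMENTS

In this section the sparsity $k$ exceeds a large absolute constant, and there are $N\le k^3$ blocks. Put

$$\lambda=\log k,\qquad\theta=1/2200,\qquad\kappa=800/\theta.$$

We describe a random matrix with only $k^{O(1)}$ equally likely outcomes. The family is the list of all outcomes, so every probability below is a fraction of the family. Columns will be normalized in Section 4.

### 3.1. Sensing Matrices

We use four known facts.

**(F1)** Let $r\in\{2,3\}$ and let $n$ be a power of two. Polynomials of degree less than $r$ over a binary field give maps $[N]\to[n]$ whose values at any $r$ points are independent and uniform. A map is specified by $O(\log(Nn))$ bits.

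**(F2)** For $0<\xi\le1/2$ there is an explicit multiset of $n\xi^{-O(1)}$ vectors in $\{\pm1\}^n$ on which every non-empty product of distinct coordinates has mean at most $\xi$ in absolute value [11]. It is called $\xi$-biased.

**(F3)** For integers $r,a\ge1$ and $0<\xi<1$ there is an explicit map $\mathrm{Samp}:\{0,1\}^w\times[J]\to\{0,1\}^r$, with $w=2r+a$ and $J=(w/\xi)^{O(1)}$, that has the following property. For every $\mathcal B\subseteq\{0,1\}^r$, all but a fraction $2^{-a}$ of the strings $X$ satisfy
$$\Pr_{u\in[J]}\{\mathrm{Samp}(X,u)\in\mathcal B\}\le2^{-r}|\mathcal B|+\xi.$$
This is the sampler form of the extractor in [12].

**(F4)** Let $Z$ have $m\ge b\ge1$ rows of independent uniform signs. Let $\Gamma$ be diagonal, with entries in $[0,1]$ and trace at most $2b$. For an absolute constant $c_1\ge1$, with probability at least $1-e^{-b}$,
$$\|\Gamma^{1/2}(Z^TZ/m-I)\Gamma^{1/2}\|\le c_1\sqrt{b/m}.$$
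This is a special case of the covariance bound in [13].

Our matrix $\Phi$ is the stack of two parts.

*First part.* Let $b=\lceil\lambda^8\rceil$. Let $B$ be the least power of two with $B\ge k/b$, and $m$ the least power of four with $m\ge(2c_1/\theta)^2b$. Draw a pairwise independent map $f:[N]\to[B]$. Independently, draw an $m\times N$ sign array from a $1/k$-biased set.

The matrix $\Phi_1$ has $B$ groups of $m$ rows, called buckets. Its $i$th column is the $i$th sign column divided by $\sqrt m$, placed in bucket $f(i)$.

*Second part.* Let $d$ be the least power of four with $d^d\ge k^{24}$. Then $d=\Theta(\lambda/\log\lambda)$ and $d\le\lambda$. Let $n$ be the least power of two with $n\ge2k/(\theta d)$. Let $\mathcal H$ be the 3-wise independent family of maps $[N]\to[n]$.

Apply (F3) to the bit strings that specify $\mathcal H$, with $\xi=d^{-2}$ and $a=\lceil2\lambda\rceil$. Identify $\{0,1\}^w$ with a field, fix $d^2$ distinct elements $\omega$, and draw $X_0,X_1$ independently and uniformly. The *pool* is the list of $d^2J$ maps

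$$g_{\omega,u}=\mathrm{Samp}(X_0+\omega X_1,u)\in\mathcal H.$$

Draw $g_1,\dots,g_d$ independently from the pool. As in the count sketch [14], the rows of $\Phi_2$ are indexed by $[d]\times[n]$. Column $i$ has the entry $d^{-1/2}$ in each row $(\ell,g_\ell(i))$ and zeros elsewhere.

The pool has size $\lambda^{O(1)}$, so the $d$ draws have $\lambda^{O(d)}=k^{O(1)}$ outcomes. All other choices also have $k^{O(1)}$ outcomes. The matrix $\Phi$ has rational entries, columns of norm $\sqrt2$, and at most $C_0k$ rows, where $C_0\ge1$ is absolute.

### 3.2. Recovery Algorithm

The decoder solves weighted least squares problems with weights shared by all signals, as in M-FOCUSS [15]. It updates the weights by a perceptron step. We call it JWLS, for joint weighted least squares. Its inputs are the observations, a level $\epsilon$, and parameters $\Lambda\ge1$ and $\eta>0$. Put $\sigma^2=(\Lambda+\kappa)\epsilon^2$ and $\tau=1/(8\kappa^2N^2)$.

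**Step 1.** Initialize $s=0\in\mathbb R^N$.

**Step 2.** Let $\mathcal T=\{i:s_i\ge1/16\}$. For each $j$, find a minimizer $\hat x^{(j)}$ and the minimum value $\rho_j^2$ of
$$\sum_{i\notin\mathcal T}\frac{\|x_i\|^2}{s_i}+\kappa\|y^{(j)}-\Phi^{(j)}x\|^2.$$

**Step 3.** Call $j$ *active* if $\rho_j>10\sigma$. Return the estimates if at most a fraction $8\eta$ of the indices are active, or if more than $8k/\tau$ updates have been made.

**Step 4.** For active $j$, put $r^{(j)}=\kappa(y^{(j)}-\Phi^{(j)}\hat x^{(j)})$ and $q_i^{(j)}=\|(\Phi^{(j)T}r^{(j)})_i\|^2/\rho_j^2$. Let $\bar q$ be the average of these vectors.

**Step 5.** Replace $s$ by the Euclidean projection of $s+\tau\bar q$ onto $\Delta_{2k}$. Round each entry down to a multiple of $\tau/(8N)$ and go to Step 2.

### 3.3. Recovery Guarantees

The following property takes the place of average incoherence.

**Theorem 2.** *For large $k$, $N\le k^3$ and every $t\in\Delta_k$, all but a fraction $1/\lambda$ of the matrices $\Phi$ satisfy*

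$$200\|h\|^2\le\|h\|_t^2+\kappa\|\Phi h\|^2\qquad\text{for all }h.\tag{3}$$

*Proof.* It suffices to treat $D=1$ and sum over the coordinates of a block. We may assume that $h_i=0$ whenever $t_i=0$. Let $\mathcal I=\{i:t_i\ge\theta\}$. Then

$$\|h_{\mathcal I^c}\|^2\le\theta\|h\|_t^2.\tag{4}$$

We show that $\Phi_1$ controls all of $\mathcal I$ except a small set $\mathcal R$, and that $\Phi_2$ controls $\mathcal R$.

*(a) Most of the weight lies in good buckets.* The load $Y=t(f^{-1}(\beta))$ of a bucket $\beta$ has mean and variance at most $b$. When $Y>2b$ we have $Y\le2(Y-\mathbb EY)^2/b$. Hence $\mathbb E[Y1_{\{Y>2b\}}]\le2$.

Fix $f$ and a bucket of load at most $2b$. Restricted to its indices, put
$$\Gamma=\mathrm{diag}(t),\qquad H=\Gamma^{1/2}(\Phi_1^T\Phi_1-I)\Gamma^{1/2}.$$
The diagonal of $H$ is zero. Its entry $(i,i')$ is $\sqrt{t_it_{i'}}$ times an average of products of signs. Thus $\mathrm{tr}\,H^2\le4b^2$. Also, $\mathrm{tr}\,H^{2p}$ is a polynomial in the signs whose coefficients have absolute sum at most $(2b)^{2p}$.

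For independent signs, (F4) gives $\|H\|\le\theta/2$ with probability at least $1-e^{-b}$. Passing to the biased signs changes the mean of each monomial by at most $1/k$. Therefore
$$\mathbb E\,\mathrm{tr}\,H^{2p}\le4b^2(\theta/2)^{2p-2}+(2b)^{2p}(e^{-b}+1/k).$$
Take $p=\lceil2\log b\rceil$, so that $(2b/\theta)^{2p}=2^{O(\log^2\lambda)}$. Markov's inequality gives, for large $k$,
$$\Pr\{\|H\|>\theta\}\le16\theta^{-2}b^{-2}+(2b/\theta)^{2p}(e^{-b}+1/k)\le1/b.$$

Call a bucket *good* if $Y\le2b$ and $\|H\|\le\theta$. The expected total load of the other buckets is at most $4B\le8k/b$. Let $\mathcal R$ be the set of indices of $\mathcal I$ in those buckets. Except with probability $8/(\theta\lambda^2)$,

$$|\mathcal R|\le k/\lambda^6.\tag{5}$$

On a good bucket we have
$$\Gamma^{1/2}h=\Gamma^{1/2}\Phi_1^T\Phi_1h-H\Gamma^{-1/2}h,\qquad\|\Gamma^{1/2}\Phi_1^T\|^2=\|\Gamma+H\|\le2.$$
Squaring, summing over good buckets and dividing by $\theta$ gives

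$$\|h_{\mathcal I\setminus\mathcal R}\|^2\le(4/\theta)\|\Phi_1h\|^2+2\theta\|h\|_t^2.\tag{6}$$

*(b) One map from $\mathcal H$.* Fix $\Phi_1$ such that (5) holds. Then $|\mathcal R|/n\le d^{-5}$. For $g\in\mathcal H$ and $i\in\mathcal R$, let
$$\mathcal N_g(i)=\{i'\ne i:g(i')=g(i)\}.$$
Say that $i$ is *clean* for $g$ if $\mathcal N_g(i)\cap\mathcal R=\emptyset$ and $t(\mathcal N_g(i))\le\theta d$. The sets $\mathcal N_g(i)$ of the clean indices are disjoint. Their union $\mathcal U_g$ satisfies $t(\mathcal U_g)\le\theta d|\mathcal R|$. Say that $g$ *clashes with $g'$ at $i$* if
$$t(\mathcal N_g(i)\cap\mathcal U_{g'})>\theta.$$

Let $g$ be uniform on $\mathcal H$. By 3-wise independence, $t(\mathcal N_g(i))$ has mean and variance at most $k/n\le\theta d/2$. Chebyshev's and Markov's inequalities give, for every fixed $g'$,

$$\Pr\{i\text{ is not clean}\}\le\frac2{\theta d}+d^{-5},\qquad\Pr\{g\text{ clashes with }g'\text{ at }i\}\le\frac{d|\mathcal R|}n\le d^{-4}.\tag{7}$$

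*(c) The pool inherits these bounds.* For each $i\in\mathcal R$ and each $\omega$, apply (F3) at $X_0+\omega X_1$ to the first event in (7). Apply it also to the second event, for every $g'=g_{\omega',u'}$ with $\omega'\ne\omega$. This is valid because $X_0+\omega X_1$ is uniform given $X_0+\omega'X_1$.

There are at most $k\lambda^{O(1)}$ applications, and each fails with probability at most $k^{-2}$. Fix a pool for which none fails. A uniform member $g$ of the pool shares its value of $\omega$ with a given member with probability $d^{-2}$. Hence, for every $i\in\mathcal R$ and *every* member $g'$,

$$\Pr\{i\text{ is not clean for }g\}\le\frac3{\theta d},\qquad\Pr\{g\text{ clashes with }g'\text{ at }i\}\le\frac3{d^2}.\tag{8}$$

*(d) Every index of $\mathcal R$ keeps half of its rows.* Call $\ell\in[d]$ *lost* for $i$ in any of three cases:

1. $i$ is not clean for $g_\ell$.
2. $g_\ell$ clashes at $i$ with some $g_{\ell'}$, $\ell'<\ell$.
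3. $g_\ell$ clashes at $i$ with some $g_{\ell'}$, $\ell'>\ell$.

Reveal the draws in increasing order for the first two cases, and in decreasing order for the third. By (8), each case has conditional probability at most $3/(\theta d)$ at every draw. It therefore occurs at least $d/6$ times with probability at most
$$2^d\big(3/(\theta d)\big)^{d/6}\le d^{-d/12}\le k^{-2}.$$
So, except with probability $3/k$, every $i\in\mathcal R$ has at least $d/2$ values of $\ell$ that are not lost. Call these pairs $(i,\ell)$ *kept*.

*(e) The kept rows control $h_{\mathcal R}$.* For a kept pair,
$$h_i=\sqrt d\,(\Phi_2h)_{\ell,g_\ell(i)}-\sum_{i'\in\mathcal N_{g_\ell}(i)}h_{i'}.$$
Distinct kept pairs use distinct rows of $\Phi_2$, by cleanness. Hence

$$\frac d2\|h_{\mathcal R}\|^2\le2d\|\Phi_2h\|^2+2\sum_{\text{kept}}\Big(\sum_{i'\in\mathcal N_{g_\ell}(i)}h_{i'}\Big)^2.\tag{9}$$

The last sum is at most $\|h\|_t^2$ times the largest eigenvalue of the Gram matrix, indexed by kept pairs, with entries $t(\mathcal N_{g_\ell}(i)\cap\mathcal N_{g_{\ell'}}(i'))$.

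Consider row $(i,\ell)$ of this matrix. Its diagonal entry is at most $\theta d$, and its other entries with $\ell'=\ell$ vanish. For each $\ell'\ne\ell$ its entries sum to at most $t(\mathcal N_{g_\ell}(i)\cap\mathcal U_{g_{\ell'}})\le\theta$. The largest eigenvalue is thus at most $2\theta d$, and (9) gives

$$\|h_{\mathcal R}\|^2\le4\|\Phi_2h\|^2+8\theta\|h\|_t^2.\tag{10}$$

Adding (4), (6) and (10) yields $\|h\|^2\le11\theta\|h\|_t^2+(4/\theta)\|\Phi h\|^2$, which is (3). The total failure probability is at most $8/(\theta\lambda^2)+\lambda^{O(1)}/k\le1/\lambda$. ∎

The next guarantee allows small entries off the support and some arbitrarily corrupted observations. Both are needed in Section 4.

**Theorem 3.** *Use the family of Theorem 2, and let $\eta\ge1/\lambda$. Let $\mathcal E\subseteq\mathcal F\subseteq[N]$, with $|\mathcal E|\le k$ and $|\mathcal F|\le\Lambda k$. Suppose that, for all but a fraction $\eta$ of the indices $j$, the signal $x^{(j)}$ is supported on $\mathcal F$ and*
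$$\|x^{(j)}_{\mathcal F\setminus\mathcal E}\|\le\epsilon,\qquad\|y^{(j)}-\Phi^{(j)}x^{(j)}\|\le\epsilon.$$
*Then JWLS achieves $\|\hat x^{(j)}-x^{(j)}\|\le2\sqrt{\Lambda+\kappa}\,\epsilon$ for all but a fraction $10\eta$ of the indices. It runs in polynomial time on every input.*

*Proof.* Define $s^*\in\Delta_{2k}$ to be 1 on $\mathcal E$, $1/\Lambda$ on $\mathcal F\setminus\mathcal E$, and 0 elsewhere. We show that every update moves $s$ closer to $s^*$.

In a given iteration put $t=(s+s^*)/4\in\Delta_k$. Call $j$ *regular* if it satisfies the hypothesis and (3) holds for this $t$. By Theorem 2, at most a fraction $2\eta$ of the indices are not regular.

Drop the superscript $j$. The optimality conditions in Step 2 are $(\Phi^Tr)_i=0$ on $\mathcal T$ and $\hat x_i=s_i(\Phi^Tr)_i$ off $\mathcal T$. They give

$$\rho^2=\sum_is_i\|(\Phi^Tr)_i\|^2+\|r\|^2/\kappa=\langle r,y\rangle.\tag{11}$$

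Thus every active $j$ has $\langle q,s\rangle\le1$ and $\|q\|\le\sum_iq_i\le2\kappa N$.

Let $j$ be regular and put $h=x-\hat x$. On $\mathcal T\cup\mathcal E$ we have $t_i\ge1/64$. Elsewhere, Cauchy–Schwarz gives
$$\|h_i\|^2/t_i\le4\|x_i\|^2/s_i^*+4\|\hat x_i\|^2/s_i.$$
Also $\kappa\|\Phi h\|^2\le2\|r\|^2/\kappa+2\kappa\epsilon^2$. Substituting into (3),

$$136\|h\|^2\le4\rho^2+4\sigma^2.\tag{12}$$

If $j$ is not active, this gives $\|h\|\le2\sigma$.

If $j$ is active, (12) gives $\|h\|\le\rho/4$. Since $s_i<1/16$ off $\mathcal T$, we also have $\|\hat x_{\mathcal T^c}\|\le\rho/4$. Hence $\|x_{\mathcal E\setminus\mathcal T}\|\le\rho/2$. By (11) and Cauchy–Schwarz,
$$\rho^2\le\rho\sqrt{\langle q,s^*\rangle}\,\big(\|x_{\mathcal E\setminus\mathcal T}\|^2+\Lambda\epsilon^2\big)^{1/2}+\sqrt\kappa\,\rho\epsilon\le0.6\rho^2\sqrt{\langle q,s^*\rangle}+0.1\rho^2.$$
So $\langle q,s^*\rangle\ge2$.

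It follows that $\langle q,s^*-s\rangle$ is at least 1 for regular active indices. It is at least $-1$ for the other active indices, since $q\ge0$. When an update is made, at least three quarters of the active indices are regular, so $\langle\bar q,s^*-s\rangle\ge1/2$.

Adding $\tau\bar q$ therefore lowers $\|s-s^*\|^2$ by at least $\tau-4\tau^2\kappa^2N^2=\tau/2$. Projection does not raise it, and rounding raises it by at most $\tau/4$. Its initial value is at most $2k$, so at most $8k/\tau$ updates occur.

On stopping, at most a fraction $8\eta+2\eta$ of the indices are active or not regular. All others have error at most $2\sigma$. The cap on the updates and the rounding of $s$ keep the time polynomial on every input. ∎

## 4. GMMV RECOVERY WITH $(2+\alpha)KD$ MEASUREMENTS

We now spend almost all rows on Vandermonde matrices of constant size, and use Section 3 to correct their errors. This follows the pattern of concatenated codes of near-optimal rate [16] and of multi-stage hashing in sparse recovery [17]. What the GMMV model adds is that signals which share a hash function have their errors in the same places. The errors thus form a new jointly sparse problem of much smaller sparsity.

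### 4.1. Sensing Matrices

Fix $\alpha,\delta\in(0,1/2)$, which we may take rational. Put $\eta=\delta/700$, and suppose that $K$ is large in terms of $\alpha$ and $\delta$. Choose the following parameters.

- $k=\lfloor\alpha K/(8C_0)\rfloor$.
- $Q$ is the least power of two with $Q\ge90K^2/\eta$.
- $W$ is the least power of two with $W\ge45K^2/(\eta k)$.
- $G$ is the largest power of two with $G\le\min\{\alpha K/8,\ \alpha^2\eta^2kK/(16W)\}$.
- $a=\lceil(1+\alpha/4)K/G\rceil$ and $\Lambda=\lceil W/k\rceil$.

Then $5K\le W\le Q\le k^3$ and $1/\log k\le\eta^2$. The numbers $a$, $\Lambda$ and $W/G$ are bounded in terms of $\alpha$ and $\delta$.

Divide $[W]$ into $G$ consecutive groups of $W/G$ cells. Let $V$ be the $2a\times(W/G)$ Vandermonde matrix with nodes $1,2,\dots$. Any $2a$ of its columns have smallest singular value at least some $\sigma_0(\alpha,\delta)>0$.

The index $j$ runs over all triples $(\varphi,\psi,\Phi)$ of the following kind.

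- $\varphi:[P]\to[Q]$ multiplies the binary expansion of $i-1$, modulo 2, by a $(\log Q)\times\lceil\log P\rceil$ binary matrix from a $1/Q$-biased set. Expanding in characters shows that two distinct indices collide with probability at most $2/Q$.
- $\psi:[Q]\to[W]$ comes from a pairwise independent family.
- $\Phi$ comes from Section 3, with sparsity $k$ and $N=Q$.

Regard $[W]$ as a subset of $[Q]$. With $u=\varphi_*x$ and $z=\psi_*u$, the noiseless measurements are

$$y_1=(I_G\otimes V)z,\qquad y_2=\Phi z,\qquad y_3=\Phi u.\tag{13}$$

### 4.2. Recovery Algorithm

A subroutine, LIFT, undoes a hashing step. Its inputs are maps $f_j$, estimates $\hat z^{(j)}$ of the hashed signals, and a level $\epsilon$. It solves the linear program

$$\min_{s\in\Delta_K,\ \gamma_j\ge0}\ \sum_j\gamma_j\quad\text{subject to}\quad\sum_\beta\|\hat z^{(j)}_\beta\|^2\big(1-\gamma_j-s(f_j^{-1}(\beta))\big)_+\le\epsilon^2\ \text{ for all }j.\tag{14}$$

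It sets $\mathcal T=\{i:s_i\ge1/4\}$. It returns the vectors whose $i$th block is $\hat z^{(j)}_{f_j(i)}$ for $i\in\mathcal T$, and zero otherwise.

Let $C_1=\lceil2/\sigma_0\rceil$ and $C_2=\lceil2\sqrt{\Lambda+\kappa}\rceil$. The decoder is as follows.

**Step 1.** For each $j$ and each group, find by exhaustive search the vector with at most $a$ non-zero blocks that best fits that part of $y_1$. Call the result $\tilde z$.

**Step 2.** For each fixed $(\varphi,\psi)$, run JWLS on the vectors $y_2-\Phi\tilde z$, with level $C_1\epsilon$ and parameters $\Lambda,\eta^2$. Add its output, restricted to $[W]$, to $\tilde z$. Call the result $\hat z$.

**Step 3.** For each fixed $\varphi$, run LIFT on the vectors $\hat z$ and the maps $\psi$, with level $C_1C_2\epsilon$. Call the result $\tilde u$.

**Step 4.** For each fixed $(\varphi,\psi)$, run JWLS on $y_3-\Phi\tilde u$, with level $3C_1C_2\epsilon$ and parameters $\Lambda,\eta$. Add its output to $\tilde u$. Call the result $\hat u$.

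**Step 5.** Run LIFT on all the vectors $\hat u$ and the maps $\varphi$, with level $3C_1C_2^2\epsilon$. Return its output.

### 4.3. Recovery Guarantees

**Lemma 2.** *Suppose that any two distinct indices collide under at most a fraction $\pi$ of the maps $f_j$. Let the signals $x^{(j)}$ be supported on $\mathcal S$, with $|\mathcal S|\le K$. Suppose that $\|\hat z^{(j)}-(f_j)_*x^{(j)}\|\le\epsilon$ for all but a fraction $\nu$ of the indices.*

*Then $|\mathcal T|\le4K$, and there are sets $\mathcal E_j\subseteq\mathcal S\cup\mathcal T$, depending on $j$ only through $f_j$, of average size at most $45\pi K^2$. For all but a fraction $5\nu$ of the indices, the error of LIFT outside $\mathcal E_j$ has norm at most $3\epsilon$.*

*Proof.* The bound on $|\mathcal T|$ follows from $s\in\Delta_K$. A feasible point of (14) is the indicator of $\mathcal S$, with $\gamma_j=0$ for the accurate estimates and $\gamma_j=1$ for the others. At an optimum, therefore, at most a fraction $4\nu$ of the $\gamma_j$ exceed $1/4$. When $\gamma_j\le1/4$, the constraint gives

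$$\sum_{\beta:\ s(f_j^{-1}(\beta))\le1/2}\|\hat z^{(j)}_\beta\|^2\le4\epsilon^2.\tag{15}$$

Put $i\in\mathcal S\cup\mathcal T$ in $\mathcal E_j$ if it collides with another element of $\mathcal S\cup\mathcal T$, or if the other indices in its cell have total $s$-weight above $1/4$. For each $i$, this happens for at most a fraction $5\pi K+4\pi K$ of the maps. The average of $|\mathcal E_j|$ is thus at most $45\pi K^2$.

Take $j$ with an accurate estimate and $\gamma_j\le1/4$, and write $z=(f_j)_*x$. The indices of $(\mathcal S\cup\mathcal T)\setminus\mathcal E_j$ occupy distinct cells and satisfy $x_i=z_{f_j(i)}$. Estimating all of them by $\hat z_{f_j(i)}$ would give total error at most $\epsilon$.

LIFT does so on $\mathcal T$, and returns zero on $\mathcal S\setminus\mathcal T$. The cells of the latter indices have weight at most $1/2$. By (15), this adds at most $2\epsilon$ to the error. Outside $\mathcal S\cup\mathcal T$ the error is zero. ∎

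**Theorem 4.** *There is an absolute constant $c$, and for all $\alpha,\delta\in(0,1/2)$ a constant $C$, with the following property. For all $D\ge1$, $P\ge2$, $1\le K\le P$ and $L\ge CK^c\log P$, there is an explicit $(K,\delta,C)$-stable family of $L$ matrices with*
$$M\le(2+\alpha)KD.$$
*Its decoder is deterministic and runs in polynomial time.*

*Proof.* First let $K$ be large. The number of scalar rows in (13) is at most
$$2aG+2C_0k\le(2+\alpha/2)K+2G+\alpha K/4\le(2+\alpha)K.$$
The number $L_0$ of triples is at most a constant times $K^c\log P$. Fix $\varphi$. The vectors $u^{(j)}$ with this $\varphi$ are supported on $\mathcal S'=\varphi(\mathcal S)$.

*Step 1.* Call a group *overloaded* if $\psi$ sends more than $a$ elements of $\mathcal S'$ to it. By Chebyshev's inequality this has probability at most $16G/(\alpha^2K)$. The set $\mathcal E$ of cells in overloaded groups thus has expected size at most $\eta^2k$. So $|\mathcal E|\le k$ for all but a fraction $\eta^2$ of the maps $\psi$.

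In any other group, both $z$ and $\tilde z$ have at most $a$ non-zero blocks. There $\|V(z-\tilde z)\|$ is at most twice the norm of that group's noise. Hence $\|(z-\tilde z)_{\mathcal E^c}\|\le C_1\epsilon$.

*Step 2.* The set $\mathcal E$ does not depend on $\Phi$. When $|\mathcal E|\le k$, Theorem 3 applies to the signals $z-\tilde z$, with $\mathcal F=[W]$. Therefore $\|\hat z-z\|\le C_1C_2\epsilon$ for all but a fraction $11\eta^2$ of the pairs $(\psi,\Phi)$.

*Step 3.* Apply Lemma 2 with $\pi=1/W$. All the vectors $u-\tilde u$ are supported on $\mathcal F=\mathcal S'\cup\mathcal T$, and $|\mathcal F|\le5K\le\Lambda k$. The sets $\mathcal E_\psi$ have average size at most $\eta k$. Except for a fraction $55\eta^2$ of the pairs, $u-\tilde u$ has norm at most $3C_1C_2\epsilon$ outside $\mathcal E_\psi$.

*Step 4.* Discard the maps $\psi$ with $|\mathcal E_\psi|>k$. Discard also those for which the last bound fails for more than a fraction $\eta$ of the matrices $\Phi$. By Markov's inequality, at most a fraction $56\eta$ is discarded. Theorem 3 applies to each remaining $\psi$. Hence $\|\hat u-u\|\le3C_1C_2^2\epsilon$ for all but a fraction $66\eta$ of the pairs.

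*Step 5.* This holds for every $\varphi$, so Lemma 2 applies to the whole family, with $\nu=66\eta$ and $\pi=2/Q$. The sets $\mathcal E_j$ now have average size at most $\eta$, so all but a fraction $\eta$ of them are empty. The final error is at most $9C_1C_2^2\epsilon$ for all but a fraction $331\eta<\delta/2$ of the signals.

If $K$ is bounded in terms of $\alpha$ and $\delta$, then so is $Q$. In that case measure $\varphi_*x$ with one $2K\times Q$ Vandermonde matrix. Exhaustive search recovers every $\varphi_*x^{(j)}$ with error $O(\epsilon)$, and LIFT finishes as in Step 5.

In both cases the column norms are bounded in terms of $\alpha$ and $\delta$. Scaling them down to at most 1 changes only $C$. Finally, for any $L\ge2L_0/\delta$, repeat the family cyclically and decode each complete batch. The incomplete batch contains at most $\delta L/2$ signals. ∎

The model of [1] assumes more: every signal has exactly the pattern $\mathcal S$, and every active block is large compared with the noise. This halves the leading constant.

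**Corollary 2.** *With the parameters of Theorem 4, and larger $c$ and $C$, there is an explicit family with $M\le(1+\alpha)KD+3D$ and a polynomial-time decoder with the following property. Suppose that the signals vanish outside $\mathcal S$, that $|\mathcal S|\le K$, and that $\|x_i^{(j)}\|>4\epsilon$ for all $i\in\mathcal S$ and all $j$. Then $\mathcal S$ is found exactly, and all but $\delta L$ signals are recovered with error at most $C\epsilon$. If $\epsilon=0$, all $L$ signals are recovered exactly.*

*Proof.* Take the scalar matrices of Theorem 4 for sparsity $\lceil K/2\rceil$ and fraction $\delta/4$, with stability constant $C'\ge1$. They have between $K$ and $(1+\alpha)K+2$ rows. By Lemma 1, on any $K$ columns, all but a fraction $\delta/2$ of them have smallest singular value at least $1/(2C')$.

Add $\zeta V_0$ to their first $K$ rows, where $V_0$ is the $K\times P$ Vandermonde matrix with nodes $1,\dots,P$. Each $K\times K$ minor of these rows is a polynomial in $\zeta$ with non-zero leading coefficient. Its coefficients are rational and have polynomial bit length.

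By Cauchy's root bound, an explicit $\zeta=2^{-\mathrm{poly}(P)}$ is smaller in modulus than all non-zero roots of all these polynomials. We may also require $\zeta\|V_0\|\le1/(4C')$. Now any $K$ columns of every matrix are independent, and the singular value bound holds with $1/(4C')$.

Next append one group testing row, in the manner of [18]. Take maps $\varphi$ as in Section 4.1, with $Q$ the least power of two satisfying $Q\ge8K$. For every matrix, every $\varphi$ and every cell $\beta$, append the indicator of $\varphi^{-1}(\beta)$. Halve the result, so that its columns have norm at most 1.

Fix $i$, and consider the tests whose cell contains $i$. At most a quarter of them contain an element of $\mathcal S\setminus\{i\}$. In each of the others, the observed block has norm greater than $\epsilon$ exactly when $i\in\mathcal S$. A majority vote therefore finds $\mathcal S$.

Least squares on $\mathcal S$ has error at most $8C'\epsilon$ for the well-conditioned matrices. It is exact for all matrices when $\epsilon=0$. Larger $L$ is handled by repetition, as before. ∎

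### 4.4. Remarks on Recovery

- By Theorem 1, the factor 2 in Theorem 4 is optimal when $2K\le P$. For fixed $K$ and $D$, so is the logarithmic dependence of $L$ on $P$.
- The leading constant in Corollary 2 is optimal, since $KD$ measurements are needed even when $\mathcal S$ is known.
- Generic matrices, including Gaussian ones, cannot go below $2KD$ even under the assumptions of Corollary 2. If $M<2KD\le PD$, each has a null vector with no zero entry on a given set of $2K$ blocks. Two disjoint patterns then explain the same noiseless observations.
- The main cost is the exponent $c$, and there is an obstacle to making it small. For $D=1$, Lemma 1 shows that the stack of a stable family, divided by $\sqrt L$, is bounded below on all $2K$-sparse vectors. An explicit family with $M=O(K)$, $L=K^{0.9}$ and $P=K^3$ would give such a matrix with $O(K^{1.9})$ rows. The constructions in [7, 8] do not achieve this.

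## 5. CONCLUSIONS

With polynomially many signals, different sensing matrices remove both the square-root bottleneck and the logarithmic factor of compressive sensing. Explicit matrices and a polynomial-time decoder stably recover all but a fixed fraction of any jointly block sparse collection from $(2+\alpha)KD$ measurements per signal. No method can use fewer than $2KD$, and a common matrix needs $\Omega(K\log(P/K))$. The results concern exactly block sparse signals and a known noise bound. Finding the smallest number of signals for which an explicit family achieves this remains open.
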